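\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\PI}{\textsc{Pattern Identification}}
\newcommand{\HS}{\textsc{Hitting Set}}
\newcommand{\LSAT}{\textsc{Log-CNF-Sat}}
\newcommand{\Yes}{\textsc{Yes}}
\newcommand{\No}{\textsc{No}}
\newcommand{\cls}[1]{\ensuremath{\mathsf{#1}}}
\newcommand{\problem}[3]{\begin{quote}\noindent #1:\\
\begin{tabular}{rp{0.66\textwidth}}
\textit{Instance:} & #2\\ \textit{Question:} & #3
\end{tabular}\end{quote}}

\title{Exhaustive Search for Separating Patterns is\\ Almost Optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

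\begin{document}
\maketitle

\begin{abstract}
\PI{} asks for $k$ wildcard patterns that together match a set of good strings of length $n$ and match no bad string. On a binary alphabet it is the consistency problem for $k$-term DNF. Lancia, Mathieson and Moscato solve it by a search tree with $2^{kn}$ leaves. We show that the base $2$ is optimal under the Strong Exponential Time Hypothesis (SETH). For every $\varepsilon>0$, time $2^{(1-\varepsilon)kn}$ times a polynomial is impossible for every sufficiently large fixed $k$ on a binary alphabet, and for every sufficiently large fixed $n$ on an unbounded alphabet. For fixed $k$, the best exponent that we know from earlier work is $(1-\varepsilon)n$. Under randomized SETH, the new bound also holds for PAC learning $k$-term DNF by $k$-term DNF. We further show that for fixed $n\geq3$ there is a kernel of $O(k^n\log k)$ bits, whose exponent is optimal unless $\cls{coNP}\subseteq\cls{NP/poly}$, and that for strings of logarithmic length the problem parameterized by $k$ is \cls{W[1]}-complete.
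\end{abstract}

\section{Introduction}
\label{sec:intro}

A short list of rules that tells two collections of examples apart is among the simplest explanations that data can have. Lancia, Mathieson and Moscato~\cite{LMM} studied the case in which the examples are strings and the rules are patterns with wildcards. Their algorithm for few patterns and short strings is an exhaustive search. In this paper we take up two questions about that case:
\begin{enumerate}
\item how far the search can be improved, by faster branching or by preprocessing, and
\item how hard the problem is when the length of the strings grows logarithmically.
\end{enumerate}

\subsection{The Central Problem}

The input $I$ to \PI{} consists of an integer $k$ and two sets $G$ and $B$ of strings of length $n$ over an alphabet $\Sigma$. A pattern is a string of length $n$ that may also use a wildcard $\ast$, which agrees with every symbol. We want at most $k$ patterns that between them match all of $G$ and nothing in $B$.

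A given string is matched by exactly $2^n$ patterns. One may therefore take a string of $G$ that is still unmatched, try each of these patterns, and repeat $k$ times. This takes time $2^{kn}|I|^{O(1)}$ on any alphabet~\cite[Theorem~4.3]{LMM}.

\subsection{Patterns in Learning Theory}

A binary pattern is a conjunction of literals, so a solution is a DNF with at most $k$ terms that is true on $G$ and false on $B$. By Occam's razor~\cite{BEHW}, the search tree PAC learns $k$-term DNF by $k$-term DNF in time $2^{kn}$ times a polynomial. Pitt and Valiant~\cite{PV} showed that this learning problem is \cls{NP}-hard for every $k\geq2$, and it has become a standard example of the hardness of proper learning. Their theorem leaves open whether each further term really costs a factor of about $2^n$.

\subsection{Our Contribution}

Our main result (Theorem~\ref{thm:main}) is that, under SETH, the exponent $kn$ cannot be multiplied by any constant less than $1$. The bound applies as soon as $k$ and $n$ exceed a constant $t=t(\varepsilon)$ and $k\leq|\Sigma|^{n/t}$. Either of $k$ and $n$ may be fixed, or both may grow, and the hard instances have only $O(kn)$ strings. For binary strings with boundedly many ones, the optimality of the base is equivalent to SETH (Corollary~\ref{cor:equiv}).

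A tight reduction has to store a free bit in almost all of the $kn$ symbols of a solution. The obstacle is that all patterns read the same string. A string that tests pattern $i$ at position $j$ and pattern $i'$ at position $j'$ also tests $i$ at $j'$ and $i'$ at $j$. Giving each pattern its own positions removes this interference, but leaves room for only $n$ bits. We show that the variables of any instance of bounded degree can be arranged to fill almost all of a $k\times n$ grid, in such a way that every interfering cell is empty (Lemma~\ref{lem:place}). The empty cells then hold wildcards.

Two shorter arguments complete the picture. First, we determine the exponent of the kernel size for every fixed $n\geq3$, assuming $\cls{coNP}\not\subseteq\cls{NP/poly}$. Second, Lancia \emph{et al.}\ leave open whether the problem stays \cls{W[2]}-hard when $n\leq f(k)\log|I|$~\cite[Section~5.2.1]{LMM}. We show that it does not, unless $\cls{W[1]}=\cls{W[2]}$ (for constant $f$) or $\cls{M[2]}=\cls{W[2]}$ (for any computable $f$). Table~\ref{tab:results} summarizes the results.

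\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}\toprule
Restriction & Result & Assumption & Reference\\\midrule
large fixed $k$, $|\Sigma|=2$ & no time $2^{(1-\varepsilon)kn}|I|^{O(1)}$ & SETH & \ref{cor:fixed}\\
large fixed $n$ & no time $2^{(1-\varepsilon)kn}|I|^{O(1)}$ & SETH & \ref{cor:fixed}\\
fixed $n\geq3$ & no kernel of $O(k^{n-\varepsilon})$ bits & $\cls{coNP}\not\subseteq\cls{NP/poly}$ & \ref{thm:nokernel}\\
fixed $n$ & kernel of $O(k^n\log k)$ bits & none & \ref{thm:kernel}\\
$n\leq c\log|I|$ & \cls{W[1]}-complete & none & \ref{thm:loghard}, \ref{thm:logeasy}\\
$n\leq f(k)\log|I|$ & fpt-equivalent to \LSAT{} & none & \ref{thm:loghard}, \ref{thm:logeasy}\\\bottomrule
\end{tabular}
\caption{The results. ``Large'' means at least a constant depending on $\varepsilon$. In the last two rows the parameter is $k$, $c\geq1$ is a constant, and $f$ is computable and unbounded.}
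\label{tab:results}
\end{table}

\subsection{Related Work}

Pitt and Valiant~\cite{PV} reduce hypergraph $k$-coloring to $k$-term DNF consistency, with one position per vertex. The case $k=2$ is \textsc{Set Splitting}, for which Cygan \emph{et al.}~\cite{Cygan} show that exhaustive search is optimal under SETH. Together these exclude time $2^{(1-\varepsilon)n}$, which is the closest earlier bound that we know. That reduction cannot give an exponent growing with $k$, because coloring takes time $2^n$ times a polynomial for every $k$~\cite{BHK}. Our reduction starts from the \HS{} bound of Cygan \emph{et al.}

P\u{a}tra\c{s}cu and Williams~\cite{PW} prove a tight SETH bound for \textsc{Dominating Set}. Through the reduction of~\cite{LMM} it gives an exponent of only about $k\log n$. Allender \emph{et al.}~\cite{AHMPS} study the hardness of DNF minimization from full and partial truth tables, where $n$ is logarithmic but $k$ is unrestricted.

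Alekhnovich \emph{et al.}~\cite{ABFKP} learn DNF of polynomial size by DNF in time $2^{\tilde O(\sqrt n)}$, using more terms than the target. The limit of $k$ terms is therefore essential to our learning bound. Brand, Ganian and Simonov~\cite{BGS} obtain fixed-parameter algorithms for $k$-term DNF by also parameterizing the examples.

In the language of graphs, Lemma~\ref{lem:place} maps variables to the edges of a nearly complete bipartite graph so that every constraint becomes an induced matching. Dense graphs that decompose into induced matchings were constructed by Birk, Linial and Meshulam~\cite{BLM} and by Alon, Moitra and Sudakov~\cite{AMS}. Our device of indexing rows by the small set of columns that they leave empty comes from the caching scheme of Maddah-Ali and Niesen~\cite{MN}; see also~\cite{SZG}. In those constructions the matchings are disjoint and the designer chooses them. Here they overlap and the input prescribes them.

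Langerman and Morin~\cite{LM} give kernels for geometric covering problems whose exponent depends on the dimension, and Kratsch, Philip and Ray~\cite{KPR} prove tightness for covering points by lines. Our kernel applies the low-degree polynomial technique of Jansen and Pieterse~\cite{JP}, and its lower bound rests on a theorem of Dell and van Melkebeek~\cite{DvM}. Membership in \cls{W[1]} was recently shown for the analogous problem with boxes in fixed dimension~\cite{Boxes}.

\section{Preliminaries and Definitions}
\label{sec:prelims}

We write $[n]=\{1,\ldots,n\}$. Logarithms are to base $2$ unless another base is shown. For parameterized complexity we refer to~\cite{FG}. Besides \textsc{Clique}, our reductions use two problems.

\problem{\HS{}}{A set $V$, a family $\mathcal F$ of nonempty subsets of $V$, and an integer $h$.}{Does some $H\subseteq V$ with $|H|\leq h$ meet every member of $\mathcal F$?}

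\problem{\LSAT{}}{A CNF formula of length $M\geq2$ with $v$ variables. The parameter is $\lceil v/\log M\rceil$.}{Is the formula satisfiable?}

The \emph{primal graph} of $\mathcal F$ has vertex set $V$ and joins two distinct elements if they lie in a common member of $\mathcal F$. Its maximum degree is the \emph{degree} of $\mathcal F$. If the degree is at most $\Delta$, then each set has at most $\Delta+1$ elements and each element lies in at most $2^\Delta$ sets.

SETH~\cite{IP} states that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulae on $N$ variables cannot be decided in time $O(2^{(1-\delta)N})$. Randomized SETH says the same of bounded-error algorithms. We use the following known results.

\begin{itemize}
\item (Sparsification Lemma~\cite{IPZ}.) For all $w$ and $\eta>0$ there is a $C$ such that a $w$-CNF on $N$ variables can be rewritten, in time $2^{\eta N}N^{O(1)}$, as a disjunction of at most $2^{\eta N}$ $w$-CNFs on the same variables, each with at most $CN$ clauses.
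\item Let $w\geq3$ and $\varepsilon>0$. Unless $\cls{coNP}\subseteq\cls{NP/poly}$, no polynomial-time algorithm maps $w$-CNF satisfiability on $N$ variables to equivalent instances, of any problem, of $O(N^{w-\varepsilon})$ bits~\cite{DvM}.
\item \textsc{Clique} is \cls{W[1]}-complete. So is \textsc{MC}$(\Sigma_1)$, which asks whether a finite relational structure of any arity satisfies an existential first-order sentence, with the length of the sentence as parameter~\cite{FG}.
\item \LSAT{} is one of the problems that define the class \cls{M[2]}, and $\cls{M[2]}\subseteq\cls{W[2]}$~\cite[Chapter~16]{FG}.
\end{itemize}

\begin{definition}[Pattern]
A \emph{pattern} is a string $p\in(\Sigma\cup\{\ast\})^n$. It \emph{matches} $g\in\Sigma^n$ if $p[j]\in\{g[j],\ast\}$ for every $j$. A set $P$ of patterns \emph{covers} $G$ if each string of $G$ is matched by a member of $P$.
\end{definition}

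\problem{\PI{}}{An alphabet $\Sigma$, disjoint sets $G,B\subseteq\Sigma^n$, and an integer $k$.}{Can $G$ be covered by at most $k$ patterns, none of which matches a string of $B$?}

The strings are listed explicitly, so $|I|\geq n(|G|+|B|)$. We assume that $k,n\geq1$ and $G\neq\emptyset$. A string is \emph{$d$-small} if at most $d$ of its symbols differ from a base symbol $0$.

The next definition lets one theorem treat the different ways in which $k$, $n$ and $|\Sigma|$ may grow.

\begin{definition}[Scale]
A \emph{scale} is an infinite sequence of triples $(k_i,n_i,q_i)$ of positive integers such that $q_i\geq2$, $k_in_i<k_{i+1}n_{i+1}\leq4k_in_i$, and the $i$th triple can be computed in unary in time polynomial in $k_in_i$. An instance is \emph{on} the scale if $(k,n,|\Sigma|)$ is one of the triples.
\end{definition}

\begin{definition}[Placement]
A \emph{$\chi$-placement} of a graph in the $k\times m$ grid consists of an injective map $x\mapsto(\rho(x),\kappa(x))$ from the vertices to $[k]\times[m]$ and a coloring $\gamma:[k]\to[\chi]$ of the rows, such that for every ordered pair $(x,y)$ of adjacent vertices,
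\begin{itemize}
\item[(P1)] the cell $(\rho(x),\kappa(y))$ holds no vertex, and
\item[(P2)] $\gamma(\rho(x))\neq\gamma(\rho(y))$.
\end{itemize}
\end{definition}

Finally, we record how an instance translates into CNF. Let $D(g,g')$ be the set of positions where $g$ and $g'$ differ. For $\mathbf g=(g_1,\ldots,g_k)\in G^k$, let $\varphi_{\mathbf g}$ have variables $z_{i,j}$ for $i\in[k]$ and $j\in[n]$, and the clauses
\begin{align*}
&\textstyle\bigvee_{j\in D(b,g_i)}\neg z_{i,j} &&\text{for } b\in B,\ i\in[k],\\
&z_{1,j_1}\vee\dots\vee z_{k,j_k} &&\text{for } g\in G,\ (j_1,\ldots,j_k)\in D(g,g_1)\times\dots\times D(g,g_k).
\end{align*}
There are at most $k|B|+n^k$ distinct clauses.

\begin{lemma}\label{lem:cnf}
$(\Sigma,G,B,k)$ is a \Yes{} instance if and only if some $\varphi_{\mathbf g}$ is satisfiable.
\end{lemma}

\begin{proof}
An assignment defines patterns $p_1,\ldots,p_k$, where $p_i[j]=\ast$ if $z_{i,j}$ is true and $p_i[j]=g_i[j]$ otherwise. The clauses of the first kind say that no $p_i$ matches a string of $B$. Those of the second kind say that no string of $G$ conflicts with every $p_i$. Every solution has this form for some $\mathbf g$, once we delete the patterns that match nothing in $G$ and repeat others.
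\end{proof}

\section{Hard Cases of the Pattern Identification Problem}
\label{sec:hard}

\subsection{The Running Time}

\begin{theorem}\label{thm:main}
Assume SETH. For every $\varepsilon\in(0,1)$ there is an integer $t$ with the following property. On any scale whose triples $(k,n,q)$ all satisfy
\[
k\geq t,\qquad n\geq t,\qquad k\leq q^{n/t},
\]
\PI{} cannot be solved in time $2^{(1-\varepsilon)kn}|I|^{O(1)}$, even if $|G|+|B|\leq tkn$ and all strings are $(t\log k)$-small.
\end{theorem}

The proof uses three lemmas. The first is the \HS{} bound of Cygan \emph{et al.}~\cite{Cygan}. We include a proof by their method of block encoding, since we need bounded degree.

\begin{lemma}\label{lem:hs}
Assume SETH. For every $\delta\in(0,1)$ there is a $\Delta\geq1$ such that \HS{} with $N$ elements and degree at most $\Delta$ cannot be solved in time $O(2^{(1-\delta)N})$.
\end{lemma}

\begin{proof}
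Suppose that for some $\delta$ there is such an algorithm for every $\Delta$. Put $\eta=\delta/6$. Since $\binom{2\beta}{\beta}\geq4^\beta/(2\beta+1)$, there are positive integers $a,\beta$ with $\binom{2\beta}{\beta}\geq2^a$ and $2\beta\leq(1+\eta)a$.

Fix $w$, and apply the Sparsification Lemma to a $w$-CNF on $N$ variables. In each resulting formula, at most $\eta N$ variables occur in more than $C'=wC/\eta$ clauses. Try all their values, and discard any formula with an empty clause. This leaves at most $2^{2\eta N}$ formulae in which every variable occurs in at most $C'$ clauses.

Split the variables of such a formula into $s\leq\lceil N/a\rceil$ blocks of at most $a$ variables. Give block $i$ its own set $V_i$ of $2\beta$ elements, and a surjection $\pi_i$ from the $\beta$-subsets of $V_i$ onto the assignments of the block. Put $h=\beta s$, and let $\mathcal F$ consist of:
\begin{enumerate}
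\item all $(\beta+1)$-subsets of each $V_i$;
\item for each clause, with $J$ the set of blocks that it meets, all sets $\bigcup_{i\in J}(V_i\setminus A_i)$ where the $A_i\subseteq V_i$ are $\beta$-subsets whose assignments $\pi_i(A_i)$ falsify the clause.
\end{enumerate}
A set $H$ meets all sets of the first kind exactly when $|H\cap V_i|\geq\beta$ for all $i$. If also $|H|\leq h$, then equality holds for all $i$. Such an $H$ misses $\bigcup_{i\in J}(V_i\setminus A_i)$ exactly when $H\cap V_i=A_i$ for all $i\in J$. So it is a hitting set if and only if the assignments $\pi_i(H\cap V_i)$ satisfy the formula.

There are at most $(1+\eta)N+2\beta$ elements, and the degree is at most the constant $2\beta(1+aC'w)$. The total time is at most $2^{(1-\delta+3\eta)N}N^{O(1)}=2^{(1-\delta/2)N}N^{O(1)}$. As $w$ was arbitrary, SETH fails.
\end{proof}

The second lemma is the main step.

\begin{lemma}\label{lem:place}
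For all $\Delta\geq1$ and $\eta>0$ there are an integer $t_0$ and a polynomial-time algorithm for the following task. Given $k,m\geq t_0$ and a graph $\mathfrak G$ with $km$ vertices and maximum degree at most $\Delta$, find a set $W$ of at least $(1-\eta)km$ vertices and a $(\Delta+1)$-placement of the induced subgraph $\mathfrak G[W]$ in the $k\times m$ grid.
\end{lemma}

\begin{proof}
Put $N=km$ and $L=\lceil4\Delta/\eta\rceil$. Compute greedily a proper coloring $\phi$ of $\mathfrak G$ with colors in $[\Delta+1]$. We also give each vertex $x$ a \emph{label} $c(x)\in[L]$; adjacent vertices may have equal labels. The \emph{type} of $x$ is $\tau(x)=(\phi(x),E)$, where $E$ is the set of labels of the neighbors of $x$. Thus $|E|\leq\Delta$, and there are at most $T=(\Delta+1)2^L$ types. Let $N_\tau$ be the number of vertices of type $\tau$, and $N_{\tau,\lambda}$ the number of those with label $\lambda$.

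\begin{claim}\label{cl:balance}
One can find in polynomial time a labeling with $|N_{\tau,\lambda}-N_\tau/L|\leq R$ for all $\tau$ and $\lambda$, where $R=\sqrt{(\Delta+1)N}$.
\end{claim}

Expanding the squares gives
\[
\Phi:=\sum_{\tau,\lambda}\Bigl(N_{\tau,\lambda}-\frac{N_\tau}{L}\Bigr)^2
=\sum_{x,y}\mathbf 1[\tau(x)=\tau(y)]\Bigl(\mathbf 1[c(x)=c(y)]-\frac1L\Bigr),
\]
where the last sum is over ordered pairs of vertices. Choose the labels independently and uniformly. If $x$ and $y$ are distinct and nonadjacent, then $\tau(x)$, $\tau(y)$ and $c(y)$ are determined by the labels of vertices other than $x$. The term for $(x,y)$ then has expectation $0$. There are at most $(\Delta+1)N$ other terms, each at most $1$, so $\mathbb E\Phi\leq R^2$.

Each term depends on at most $2\Delta+2$ labels, so conditional expectations of $\Phi$ can be computed exactly in polynomial time. Fix the labels one at a time without increasing the conditional expectation. The final labeling has $\Phi\leq R^2$, which proves the claim.

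\medskip
We now place the vertices.
\begin{enumerate}
\item Give each label $\lambda$ its own \emph{band} of $\lfloor m/L\rfloor$ columns.
\item Give each type $\tau=(i,E)$ its own $\lfloor N_\tau/m\rfloor$ rows, and color these rows $i$. This uses at most $N/m=k$ rows. Color any remaining rows $1$.
\item For each type $\tau=(i,E)$ and each label $\lambda\notin E$, put as many vertices of type $\tau$ and label $\lambda$ as will fit into the cells that lie in the rows of $\tau$ and the band of $\lambda$.
\end{enumerate}
Let $W$ be the set of placed vertices. Suppose that $x,y\in W$ are adjacent and $\tau(x)=(i,E)$. Then $c(y)\in E$, so the row of $x$ is empty throughout the band that contains $y$. This gives (P1). The row of $x$ has color $\phi(x)$ and the row of $y$ has color $\phi(y)$, which gives (P2).

It remains to count the vertices left out. If $\lambda\in E$, then by Claim~\ref{cl:balance} the pair $(\tau,\lambda)$ loses at most $R+N_\tau/L$ vertices. If $\lambda\notin E$, the number of cells available to it is
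\[
\lfloor N_\tau/m\rfloor\lfloor m/L\rfloor\geq N_\tau/L-N_\tau/m-m/L,
\]
so it loses at most $R+N_\tau/m+m/L$ vertices. Summing over all pairs, and using $|E|\leq\Delta$,
\[
N-|W|\leq TLR+\frac{\Delta N}{L}+\frac{LN}{m}+Tm
=N\left(TL\sqrt{\frac{\Delta+1}{km}}+\frac{\Delta}{L}+\frac Lm+\frac Tk\right).
\]
We have $\Delta/L\leq\eta/4$. Since $T$ and $L$ depend only on $\Delta$ and $\eta$, there is a $t_0$ such that each of the other three terms is at most $\eta/4$ whenever $k,m\geq t_0$.
\end{proof}

The third lemma turns each row of a placement into a pattern.

\begin{lemma}\label{lem:encode}
Fix $\Delta$ and $\beta$, and put $\chi=\Delta+1$. Suppose we are given:
\begin{itemize}
\item a family $\mathcal F$ of nonempty subsets of $W$ of degree at most $\Delta$, and a $\chi$-placement of its primal graph in the $k\times m$ grid;
\item a partition of $W$ into groups, each of size at most $\beta$ and lying in one row, with a quota $h_Y\in\{0,\ldots,|Y|\}$ for each group $Y$;
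\item an alphabet $\Sigma$ of size $q\geq2$.
\end{itemize}
Put $\ell=\lceil\log_q(k+1)\rceil+1$ and $n=m+\chi\ell$. In polynomial time one can construct $G,B\subseteq\Sigma^n$ such that $(\Sigma,G,B,k)$ has a solution if and only if $\mathcal F$ has a hitting set $H$ with $|H\cap Y|\leq h_Y$ for every group $Y$. Moreover $|G|+|B|\leq(2+2^\Delta+2^\beta)kn$, and all strings are $(\chi\ell+\chi+\beta)$-small.
\end{lemma}

The sets $G$ and $B$ produced here may intersect. In that case there is plainly no solution, and we discard the instance.

\begin{figure}[htb]
\centering
\begin{tabular}{|c|c|c|c|}\hline
 & $x_1$ & $x_2$ & $x_3$\\\hline
$x_4$ & & & $x_5$\\\hline
$x_6$ & $x_7$ & $x_8$ & \\\hline
\end{tabular}
\quad$\rightarrow$\quad
\begin{tabular}{ccc}
$F$ & rows & data of $g_F$\\\midrule
$x_1x_4$ & $1,2$ & $1100$\\
$x_2x_4$ & $1,2$ & $1010$\\
$x_3x_6$ & $1,3$ & $1001$\\
$x_5x_7$ & $2,3$ & $0101$\\
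$x_5x_8$ & $2,3$ & $0011$
\end{tabular}
\qquad
\begin{tabular}{c|cccc}
$p_1$ & $\ast$ & $0$ & $0$ & $\ast$\\
$p_2$ & $\ast$ & $\ast$ & $\ast$ & $0$\\
$p_3$ & $0$ & $\ast$ & $\ast$ & $\ast$
\end{tabular}
\caption{The data positions in Lemma~\ref{lem:encode} for a family of five pairs. The patterns correspond to the hitting set $\{x_3,x_4,x_7,x_8\}$. The fields, which are not shown, allow only the patterns of the listed rows to match $g_F$.}
\label{fig:example}
\end{figure}

\begin{proof}
Identify $\Sigma$ with $\mathbb Z_q$, and add strings coordinatewise. A string consists of $m$ \emph{data positions}, one for each column, and $\chi$ \emph{fields} of $\ell$ positions each.

There are $q^{\ell-1}-1\geq k$ nonzero vectors in $\mathbb Z_q^\ell$ with coordinate sum $0$. Choose distinct ones $\mathrm{id}_1,\ldots,\mathrm{id}_k$. Let $u_i$ be the string with $\mathrm{id}_i$ in field $\gamma(i)$ and $0$ elsewhere. For $X\subseteq W$, let $e(X)$ have $1$ in the data positions $\kappa(x)$, $x\in X$, and $0$ elsewhere. The instance is as follows.
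\begin{enumerate}
\item $G$ contains $u_1,\ldots,u_k$.
\item $G$ contains $g_F=e(F)+\sum_{x\in F}u_{\rho(x)}$ for each $F\in\mathcal F$. By (P2), the identifiers in this sum occupy different fields.
\item $B$ contains, for each $i\in[k]$, the $\ell$ strings obtained from $u_i$ by adding $1$ to one position of field $\gamma(i)$.
\item $B$ contains $u_i+e(X)$ for each $i\in[k]$, each group $Y$ in row $i$, and each $X\subseteq Y$ with $|X|=h_Y+1$.
\end{enumerate}
The four kinds contribute at most $k$, $2^\Delta|W|$, $k\ell$ and $2^\beta|W|$ strings, and $|W|\leq km$. Each string has at most $\max\{\chi,\beta\}$ nonzero data positions. This gives the stated bounds. Figure~\ref{fig:example} shows an example.

\begin{claim}
A hitting set $H$ that respects the quotas yields a solution.
\end{claim}

Let $p_i$ have $\mathrm{id}_i$ in field $\gamma(i)$ and $\ast$ throughout the other fields. In data position $j$, let it have $\ast$ if the cell $(i,j)$ is empty or holds an element of $H$, and $0$ otherwise. Then $p_i$ matches $u_i$.

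Given $F\in\mathcal F$, choose $x\in F\cap H$ and put $i=\rho(x)$. Field $\gamma(i)$ of $g_F$ is $\mathrm{id}_i$. The nonzero data positions of $g_F$ are the $\kappa(y)$ with $y\in F$. The pattern $p_i$ has $\ast$ at $\kappa(x)$ because $x\in H$, and at every other $\kappa(y)$ by (P1). So $p_i$ matches $g_F$.

In a string of the third kind, every field is zero or has sum $1$, so no $p_i$ matches it. A string $u_i+e(X)$ of the fourth kind contains no identifier other than $\mathrm{id}_i$, so only $p_i$ could match it. But $X$ contains some $x\notin H$, and at position $\kappa(x)$ the pattern has $0$ while the string has $1$.

\begin{claim}
A solution $P$ yields a hitting set that respects the quotas.
\end{claim}

For each $i$ choose $p_i\in P$ matching $u_i$. If $p_i$ had a $\ast$ in field $\gamma(i)$, it would match a string of the third kind. So that field of $p_i$ equals $\mathrm{id}_i$, and $p_i$ matches no $u_{i'}$ with $i'\neq i$. The $p_i$ are therefore distinct, and $P=\{p_1,\ldots,p_k\}$. Every data symbol of $p_i$ is $0$ or $\ast$. Put
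\[
H=\{x\in W: p_{\rho(x)}[\kappa(x)]=\ast\}.
\]
If $H$ exceeded the quota of a group in row $i$, then $p_i$ would match a string of the fourth kind. Finally, let $F\in\mathcal F$, and let $p_i$ match $g_F$. Then $\mathrm{id}_i$ is a field of $g_F$, so $i=\rho(x)$ for some $x\in F$. As $g_F[\kappa(x)]=1$, we have $p_i[\kappa(x)]=\ast$, and so $x\in H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\eta=\varepsilon/4$. Take $\Delta$ from Lemma~\ref{lem:hs} for $\delta=\varepsilon/20$, put $\chi=\Delta+1$, and take $t_0$ from Lemma~\ref{lem:place}. Choose a positive integer $\beta$ with $2\log(\beta+1)\leq\eta\beta$, and an integer
\[
t\geq\max\{2t_0,\ 4\chi/\eta,\ 5\chi+\beta,\ 2+2^\Delta+2^\beta\}.
\]
Suppose that an algorithm as in the theorem exists for some scale. We use it to solve an instance $(V,\mathcal F,h)$ of \HS{} with degree at most $\Delta$ and $N\geq k_1n_1$ elements.

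Find the last triple $(k,n,q)$ of the scale with $kn\leq N$. Then $kn>N/4$. With $\ell$ as in Lemma~\ref{lem:encode},
\[
\ell\leq\log_qk+3\leq n/t+3\leq4n/t.
\]
Hence $m:=n-\chi\ell\geq(1-\eta)n\geq t_0$. Apply Lemma~\ref{lem:place} to the subgraph of the primal graph induced by any $km$ elements. This places a set $W$ with $|W|\geq(1-\eta)km\geq(1-2\eta)kn$. Divide the elements of each row into at most $\lceil m/\beta\rceil\leq2n/\beta$ groups of size at most $\beta$.

Now enumerate all sets $H_0\subseteq V\setminus W$, and all choices of quotas with $\sum_Yh_Y\leq h-|H_0|$. There are at most $(\beta+1)^{2kn/\beta}\leq2^{\eta kn}$ choices of quotas. For each $H_0$ let
\[
\mathcal F'=\{F\cap W: F\in\mathcal F,\ F\cap H_0=\emptyset\},
\]
and skip $H_0$ if $\emptyset\in\mathcal F'$. The primal graph of $\mathcal F'$ is a subgraph of the placed graph, so the placement is valid for it. The original instance is a \Yes{} instance if and only if, for one of these choices, $\mathcal F'$ has a hitting set that respects the quotas.

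We decide each choice by Lemma~\ref{lem:encode} and the assumed algorithm. The instances are on the scale and have at most $tkn$ strings. Since $\ell\leq4\log k$, their strings are $(t\log k)$-small. The total time is at most
\[
2^{N-(1-2\eta)kn}\cdot2^{\eta kn}\cdot2^{(1-\varepsilon)kn}\cdot N^{O(1)}
=2^{N-\varepsilon kn/4}N^{O(1)}\leq2^{(1-\varepsilon/16)N}N^{O(1)}.
\]
This is $O(2^{(1-\varepsilon/20)N})$, contrary to the choice of $\Delta$.
\end{proof}

\begin{corollary}\label{cor:fixed}
Assume SETH, let $\varepsilon\in(0,1)$, and let $t$ be as in Theorem~\ref{thm:main}. \PI{} cannot be solved in time $2^{(1-\varepsilon)kn}|I|^{O(1)}$ in any of the following cases:
\begin{enumerate}
\item $k\geq t$ is fixed, $|\Sigma|=2$, and there are $O(n)$ strings, each $(t\log k)$-small;
\item $n\geq t$ is fixed and $|\Sigma|=k$;
\item $k=n$ and $|\Sigma|=2$.
\end{enumerate}
\end{corollary}

\begin{proof}
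Use the scale $(k,n,2)$ with $n\geq t\log k$, the scale $(k,n,k)$ with $k\geq t$, and the scale $(n,n,2)$ with $n$ sufficiently large, respectively.
\end{proof}

\begin{corollary}\label{cor:pac}
Assume randomized SETH, and let $\varepsilon\in(0,1)$. For every sufficiently large fixed $k$, no algorithm PAC learns $k$-term DNF on $n$ variables by DNF with at most $k$ terms, to error $\alpha$ with probability $2/3$, in time $2^{(1-\varepsilon)kn}(n/\alpha)^{O(1)}$.
\end{corollary}

\begin{proof}
The reductions above are deterministic and make $2^{O(N)}$ calls. Repeating each call $O(N)$ times shows that, under randomized SETH, Corollary~\ref{cor:fixed} holds for bounded-error algorithms.

Given a binary instance, label $G$ positive and $B$ negative. Run the learner, for its allotted time and with $\alpha=1/(3|I|)$, on a distribution over $G\cup B$ that gives each string probability at least $1/(2|I|)$. Accept if it returns a consistent DNF with at most $k$ terms. This never accepts a \No{} instance. On a \Yes{} instance, every hypothesis of error at most $\alpha$ is consistent, so we accept with probability at least $2/3$.
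\end{proof}

For small strings, the assumption of SETH cannot be weakened.

\begin{corollary}\label{cor:equiv}
SETH is false if and only if there is an $\varepsilon>0$ such that, for all fixed $k$ and $d$, \PI{} on $d$-small binary strings can be solved in time $O(2^{(1-\varepsilon)kn})$.
\end{corollary}

\begin{proof}
Such algorithms refute SETH by Corollary~\ref{cor:fixed}(1). Conversely, suppose that for some $\delta>0$, $w$-CNF satisfiability takes time $O(2^{(1-\delta)N})$ for every $w$. For fixed $k$ and $d$ there are at most $(n+1)^d$ strings, and so polynomially many formulae in Lemma~\ref{lem:cnf}. Each has $kn$ variables and clauses of length at most $\max\{k,2d\}$. Solving them all takes time $O(2^{(1-\delta/2)kn})$.
\end{proof}

\subsection{The Kernel Size}

\begin{theorem}\label{thm:nokernel}
Fix $n\geq3$ and $\varepsilon>0$. Unless $\cls{coNP}\subseteq\cls{NP/poly}$, no polynomial-time algorithm maps instances of \PI{} with strings of length $n$ to equivalent instances, of any problem, of $O(k^{n-\varepsilon})$ bits. This holds even if $|B|=1$.
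\end{theorem}

\begin{proof}
Take an $n$-CNF on $N$ variables with no empty clause, and repeat literals so that each clause has exactly $n$. Let $\Sigma$ consist of $0$ and the $2N$ literals. Put $B=\{0^n\}$ and $k=nN$. Let $G$ contain:
\begin{enumerate}
\item for each clause, the string that lists its literals;
\item for each variable $x$ and all distinct $i,j\in[n]$, the string with $x$ at position $i$, $\neg x$ at position $j$, and $0$ elsewhere.
\end{enumerate}
Write $p(\lambda,i)$ for the pattern with the literal $\lambda$ at position $i$ and $\ast$ elsewhere. Given a satisfying assignment, the $nN$ patterns $p(\lambda,i)$ with $\lambda$ true form a solution.

Conversely, every pattern in a solution $P$ contains a literal, as it does not match $0^n$. We may therefore assume that each has the form $p(\lambda,i)$. For a variable $x$, let $J^+=\{i:p(x,i)\in P\}$ and $J^-=\{j:p(\neg x,j)\in P\}$. For all $i\neq j$ we have $i\in J^+$ or $j\in J^-$. If neither set is $[n]$, then both omit the same single index, and $|J^+|+|J^-|=2n-2>n$. So each variable uses at least $n$ patterns, with equality only if one of its sets is $[n]$ and the other is empty. The budget forces equality for every variable. The literals used by $P$ thus form an assignment, and the strings of the first kind show that it is satisfying.

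Since $k=O(N)$, the theorem follows from the result of~\cite{DvM} quoted in Section~\ref{sec:prelims}.
\end{proof}

The same reduction gives \cls{NP}-hardness for $n=3$; it was shown for $n=4$ in~\cite{LMM}.

\subsection{Strings of Logarithmic Length}

\begin{theorem}\label{thm:loghard}
Parameterize \PI{} by $k$, and let $|\Sigma|=2$.
\begin{enumerate}
\item The restriction to $n\leq\log|I|$ is \cls{W[1]}-hard.
\item For every computable unbounded $f:\mathbb N\to\mathbb N$, \LSAT{} has an fpt-reduction to the restriction to $n\leq f(k)\log|I|$.
\end{enumerate}
\end{theorem}

Both parts use one construction. Let $U$ be a finite set, let $\mathcal B_1,\ldots,\mathcal B_k$ be families of nonempty subsets of $U$, and let $\mathcal E$ be a set of triples $(i,i',j)$ with $i,i'\in[k]$ distinct and $j\in U$. For $S\subseteq[k]$ and $X\subseteq U$, write $\langle S,X\rangle$ for the concatenation of their characteristic vectors. Put
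\begin{align*}
G&=\{\langle\{i\},\emptyset\rangle:i\in[k]\}\cup\{\langle\{i,i'\},\{j\}\rangle:(i,i',j)\in\mathcal E\},\\
B&=\{\langle\emptyset,\emptyset\rangle\}\cup\{\langle\{i\},X\rangle:i\in[k],\ X\in\mathcal B_i\}.
\end{align*}

\begin{lemma}\label{lem:tags}
This is a \Yes{} instance if and only if there are $X_1,\ldots,X_k\subseteq U$ such that no $X_i$ contains a member of $\mathcal B_i$, and $j\in X_i\cup X_{i'}$ for every $(i,i',j)\in\mathcal E$.
\end{lemma}

\begin{proof}
Given the sets, let $p_i$ be the pattern that matches $\langle S,X\rangle$ exactly when $i\in S$ and $X\subseteq X_i$. These patterns form a solution.

Conversely, in a solution let $p_i$ match $\langle\{i\},\emptyset\rangle$. It does not match $\langle\emptyset,\emptyset\rangle$, so it has $1$ at position $i$, and it has $0$ or $\ast$ elsewhere. The $p_i$ are therefore distinct and make up the whole solution. Let $X_i$ be the set of positions in $U$ where $p_i$ has $\ast$. Then $p_i$ matches $\langle\{i\},X\rangle$ for every $X\subseteq X_i$, which gives the first condition. Only $p_i$ or $p_{i'}$ can match $\langle\{i,i'\},\{j\}\rangle$, which gives the second.
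\end{proof}

To \emph{pad} a binary instance, we append $0$ to every string and then add to $B$ any set of strings that end in $1$. This does not change the answer. An old solution extends by appending $0$. A new solution restricts by deleting the patterns that end in $1$ and dropping the last position.

\begin{proof}[Proof of Theorem~\ref{thm:loghard}]
(1) We reduce from \textsc{Clique}, using the grid tiling idea of Marx~\cite{Marx}. Suppose that we seek a $K$-clique in a graph with $\nu$ vertices and at least one edge. Put $L=\lceil\log\nu\rceil$, and give the vertices $v$ distinct $L$-subsets $A(v)$ of $[2L]$.

Let $k=K^2$, and index the patterns by cells $i=(a,a')\in[K]^2$. A pair $(u,v)$ of vertices is \emph{allowed} in this cell if $a=a'$ and $u=v$, or if $a\neq a'$ and $uv$ is an edge. Let $U$ consist of two copies of $[2L]$. If $a+a'$ is even, the \emph{code} of $(u,v)$ in the cell is $A(u)$ in the first copy together with $A(v)$ in the second. If $a+a'$ is odd, the code is the complement of that set in $U$. Let $\mathcal B_i$ consist of the subsets of $U$ that are not contained in the code of any pair allowed in cell $i$. Let $\mathcal E$ join the cells $(a,a')$ and $(a,a'+1)$ at every $j$ in the first copy, and the cells $(a,a')$ and $(a+1,a')$ at every $j$ in the second.

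Note that $A(u)\cup([2L]\setminus A(u'))=[2L]$ exactly when $u=u'$. By Lemma~\ref{lem:tags}, the answer is \Yes{} exactly when we can choose an allowed pair in every cell $(a,a')$ so that its first vertex depends only on $a$ and its second only on $a'$. The diagonal cells make the two sequences of vertices equal, and the other cells make them a clique.

Pad with all $2^{k+4L}=2^{K^2}\nu^{O(1)}$ strings that end in $1$. The new length is $n=k+4L+1$, and $|I|\geq n2^{n-1}\geq2^n$.

(2) Take a CNF of length $M$ with $v$ variables and parameter $\mu$. We may assume that it has no empty clause and that $v\geq\log M$, as otherwise we solve it directly. Let $k\geq2$ be least with $f(k)\geq2\mu$. Let $U$ be the set of literals, let $\mathcal B_1$ be the set of clauses, and let $\mathcal B_2$ consist of the pairs $\{x,\neg x\}$. The other $\mathcal B_i$ are empty. Put $\mathcal E=\{(1,2,\lambda):\lambda\in U\}$.

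Given a satisfying assignment, take $X_1$ to be the false literals and $X_2$ the true ones. Conversely, given sets as in Lemma~\ref{lem:tags}, each variable has a literal outside $X_2$, and so in $X_1$. Make one such literal false for each variable. Every clause has a literal outside $X_1$, and that literal is true.

Pad with $2^kM$ of the $2^{k+2v}$ strings that end in $1$. Then
\[
n=k+2v+1\leq2\mu(k+\log M)\leq f(k)\log|I|.\qedhere
\]
\end{proof}

\section{Tractable Cases of the Pattern Identification Problem}
\label{sec:easy}

We now give the upper bounds that match Theorems~\ref{thm:nokernel} and~\ref{thm:loghard}.

\begin{theorem}\label{thm:kernel}
For every fixed $n$, \PI{} parameterized by $k$ has a kernel with $O(k^n)$ strings and $O(k^n\log k)$ bits.
\end{theorem}

\begin{lemma}\label{lem:basis}
In time polynomial in $|I|$ and $\binom{n+k}{k}$, one can find $G'\subseteq G$ with $|G'|\leq\binom{n+k}{k}$ such that any set of at most $k$ patterns that covers $G'$ also covers $G$.
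\end{lemma}

\begin{proof}
Identify $\Sigma$ with the integers $0,\ldots,|\Sigma|-1$. To each $g\in G$ assign the vector of values at $g$ of the $\binom{n+k}{k}$ monomials of degree at most $k$ in $y_1,\ldots,y_n$. By Gaussian elimination over $\mathbb Q$, find a set $G'$ whose vectors form a basis of the span of these vectors. A polynomial of degree at most $k$ that vanishes on $G'$ then vanishes on $G$.

Suppose that $|P|\leq k$ and that $P$ covers $G'$ but leaves some $g\in G$ unmatched. For each $p\in P$ choose a position $j_p$ with $p[j_p]\notin\{g[j_p],\ast\}$. Then $\prod_{p\in P}(y_{j_p}-p[j_p])$ vanishes on $G'$ and not at $g$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
If $k\geq|G|$, the answer is \Yes{}. Otherwise Lemma~\ref{lem:basis} runs in polynomial time and gives $|G'|=O(k^n)$. At most $2^n|G'|$ patterns match a string of $G'$. For each of them that matches a string of $B$, put one such string into $B'$.

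A solution for $(G,B)$ is a solution for $(G',B')$. Conversely, take a solution for $(G',B')$ and delete the patterns that match nothing in $G'$. The remaining patterns match nothing in $B$, and they cover $G$ by the lemma. Only $O(k^n)$ symbols occur in $G'\cup B'$, so after renaming each takes $O(\log k)$ bits.
\end{proof}

\subsection{Containment}

\begin{theorem}\label{thm:logeasy}
Parameterize \PI{} by $k$, with no restriction on the alphabet.
\begin{enumerate}
\item For every constant $c$, the restriction to $n\leq c\log|I|$ is in \cls{W[1]}.
\item For every computable $f:\mathbb N\to\mathbb N$, the restriction to $n\leq f(k)\log|I|$ has an fpt-reduction to \LSAT{}, and so is in \cls{M[2]}.
\end{enumerate}
\end{theorem}

\begin{proof}
For $x\geq1$, the ratio $(\log x)^a/x$ is bounded by a computable function of $a$. In both cases, therefore, $(n+1)^{k^2}\leq f'(k)|I|$ for a computable $f'$. As $\binom{n+k}{k}\leq(n+1)^k$, Lemma~\ref{lem:basis} runs in fpt-time, and we may assume that $|G|\leq(n+1)^k$.

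(1) Let $Q$ be the set of patterns that match a string of $G$ and no string of $B$. Then $|Q|\leq2^n|G|\leq|I|^{c+1}$. Divide $[n]$ into intervals $J_1,\ldots,J_k$, possibly empty, each of length at most $\lceil n/k\rceil$. Let $p|a$ be the pattern obtained from $p$ by writing $\ast$ outside $J_a$.

The patterns $p_1,\ldots,p_k$ cover $G$ if and only if $p_1|a_1,\ldots,p_k|a_k$ cover $G$ for every $(a_1,\ldots,a_k)\in[k]^k$. Indeed, $p_i|a_i$ matches everything that $p_i$ does, and a string that conflicts with every $p_i$ conflicts with each of them inside some interval.

Put $Q'=\{p|a:p\in Q,\ a\in[k]\}$. Then $|Q'|\leq k|G|2^{n/k+1}$, so
\[
|Q'|^k\leq(2k)^k(n+1)^{k^2}2^n\leq(2k)^kf'(k)|I|^{c+1}.
\]
Hence we can list in fpt-time the relation $C\subseteq(Q')^k$ of tuples that cover $G$, and the relations $R_a=\{(p,p|a):p\in Q\}$. If $Q$ is empty the answer is \No{}. Otherwise the answer is \Yes{} exactly when this structure on $Q\cup Q'$ satisfies
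\[
\exists(p_i)_{i\in[k]}\ \exists(s_{i,a})_{i,a\in[k]}\ \Bigl(\bigwedge_{i,a\in[k]}R_a(p_i,s_{i,a})\ \wedge\bigwedge_{(a_1,\ldots,a_k)\in[k]^k}C(s_{1,a_1},\ldots,s_{k,a_k})\Bigr).
\]
The sentence depends only on $k$, so this is an fpt-reduction to \textsc{MC}$(\Sigma_1)$.

(2) Lemma~\ref{lem:cnf} gives $|G|^k\leq(n+1)^{k^2}$ formulae on the same $kn$ variables, each with at most $k|B|+n^k$ clauses. Introduce $\lceil k\log|G|\rceil\leq k^2n$ selector variables, and map their assignments onto these formulae. For each selector assignment $\sigma$, take a copy of its formula and add to every clause all the selector literals that $\sigma$ makes false.

The conjunction of the copies is satisfiable exactly when one of the formulae is. It can be built in fpt-time and has at most $2k^2f(k)\log|I|$ variables. Add tautological clauses until its length is at least $|I|$. Its parameter is then at most $2k^2f(k)$.
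\end{proof}

\section{Discussion}
\label{sec:discussion}

\subsection{The Range of the Lower Bound}

The constant $t$ in Theorem~\ref{thm:main} depends on the clause width that SETH supplies for a given saving, so we have no explicit value for it. The theorem says that, under SETH, the optimal exponent for fixed $k$ is $(1-o(1))kn$ as $k\to\infty$. It does not determine the exponent for any particular $k$. Some upper bound on $k$ in terms of $|\Sigma|^n$ is necessary, since every instance with $k\geq|\Sigma|^n$ is a \Yes{} instance. Our condition $k\leq|\Sigma|^{n/t}$ is used only to keep the fields short.

\subsection{Ties to the Earlier Classification}

Lancia \emph{et al.}\ place the case $n\leq f(k)\log|I|$ in \cls{W[2]} by listing up to $2^n|G|$ patterns~\cite[Theorem~5.1]{LMM}. Here $2^n$ can be $|I|^{f(k)}$, so that listing is guaranteed to take fpt-time only for bounded $f$. Theorem~\ref{thm:logeasy} proves their statement for every computable $f$, with \cls{M[2]} in place of \cls{W[2]}.

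Some other questions in~\cite{LMM} have short answers for which we claim no novelty. The conjecture that the general problem is \cls{W[3]}-complete for the parameter $k$ fails unless $\cls{P}=\cls{NP}$, because $\cls{W[3]}\subseteq\cls{XP}$ and the case $k=2$ is \cls{NP}-hard~\cite{PV}. Every parameterization that includes $|G|$ is fixed-parameter tractable: try all partitions of $G$ into at most $k$ parts, and for each part test the pattern that keeps exactly the positions on which its strings agree.

\section{Conclusion and Future Directions}
\label{sec:conclusion}

Under SETH, the search tree for \PI{} has the best possible base. Three questions remain.
\begin{itemize}
\item What is the optimal base for three patterns? Once two patterns are chosen, the third can be computed directly. So with polynomially many strings, time $4^nn^{O(1)}$ suffices, while SETH excludes $(2-\varepsilon)^n$.
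\item Does the lower bound survive if $k$ patterns suffice but the algorithm may use $2k$?
\item What is the optimal exponent on a binary alphabet when $k=2^{\alpha n}$, as a function of $\alpha\in(0,1)$? Under SETH, Theorem~\ref{thm:main} shows that its ratio to $kn$ tends to $1$ as $\alpha\to0$.
\end{itemize}

\end{document}
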